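# Deciding the Equivalence of Ordered Completions of Datalog Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordered completion turns a logic program into a first-order sentence whose models record the true atoms together with an order of derivation. Heuer (2025) defined two versions of it for mini-gringo, one with order predicates and one with level mappings, and considered comparing two programs by proving their ordered completions equivalent. We ask what this equivalence means and whether it can be decided.

For Datalog programs with common input predicates and unrestricted recursion, we show that it is decidable and 2EXPTIME-complete in both versions. Yet a single direction of the equivalence is undecidable: it is $\Sigma^0_1$-complete with order predicates and $\Pi^0_1$-complete with level mappings.

The decision procedure covers all pairs of programs without negation, constraints, comparisons and arithmetic in which no predicate has both basic and choice rules. Lifting any one of these five restrictions makes equivalence undecidable. For arbitrary mini-gringo programs, the procedure still gives a terminating sufficient test for having the same stable models. We also show that the two versions yield the same provable equivalences as long as the background axioms do not mention the auxiliary symbols.

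# 1 Introduction

A basic verification task in Answer Set Programming (ASP) is to show that rewriting a program has not changed its stable models. We assume that the reader knows the stable model semantics. As an example, take the program
$$
\begin{aligned}
t(X,Y)&\leftarrow e(X,Y)\land v(Y),\\
t(X,Y)&\leftarrow e(X,Z)\land t(Z,Y)\land v(Y),
\end{aligned}\tag{1.1}
$$
with input predicates $e$ and $v$. It computes the paths that end in a marked node. The second occurrence of $v(Y)$ is redundant, so we may prefer
$$
\begin{aligned}
t(X,Y)&\leftarrow e(X,Y)\land v(Y),\\
t(X,Y)&\leftarrow e(X,Z)\land t(Z,Y).
\end{aligned}\tag{1.2}
$$

No algorithm recognises all correct rewritings, because equivalence of Datalog programs is undecidable [Shmueli, 1993]. The usual decidable substitute is uniform equivalence [Sagiv, 1987], which requires agreement after adding arbitrary facts. It rejects our rewriting, since the facts $e(0,1)$ and $t(1,b)$ tell the programs apart. The verification tool anthem can also compare programs through their completions [Clark, 1978; Fandinno et al., 2025]. That method needs local tightness, which both programs lack.

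Ordered completion [Asuncion et al., 2012] handles positive recursion by requiring each true atom to be supported by earlier atoms. Heuer [2025] extended it to the mini-gringo language in two versions. The sentence $OC(\Pi)$ expresses "earlier" by order predicates, and $OC^*(\Pi)$ expresses it by levels in the natural numbers. One of his verification scenarios is to give
$$OC(\Pi_1)\leftrightarrow OC(\Pi_2)\tag{1.3}$$
to a theorem prover. He observes that (1.3) can fail for programs with the same stable models, such as $\{p,\ q\leftarrow p\}$ and $\{q,\ p\leftarrow q\}$, in which case the prover times out.

Thus (1.3) defines an equivalence of programs in its own right. Our question is: *what is this equivalence, and can it be decided?*

There are reasons to expect undecidability. For Datalog programs, it is undecidable whether the stable models agree, and also whether the ordinary completions are equivalent. We will see that even a single direction of (1.3) is undecidable. Nevertheless, the conjunction of the two directions is decidable, in both versions. The hard part of one direction is to show that the models of one sentence are closed under the rules of the other program. This follows from the easy parts of the two directions taken together. In the level mapping version, the resulting procedure accepts the rewriting of (1.1) into (1.2).

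The paper is organised as follows. Chapter 2 reviews ordered completion. Chapter 3 characterises the equivalence by a notion of simulation. Chapter 4 decides simulation and proves a matching lower bound. Chapter 5 draws consequences for verification and shows where decidability ends. Chapter 6 lists the contributions and discusses related and future work.

# 2 Review: Ordered Completion for mini-gringo

This chapter recalls programs in Section 2.1 and their ordered completions in Section 2.2, following [Heuer, 2025]. Definitions 2.1, 2.2 and 2.5 introduce terminology of our own.

## 2.1 Programs and Their Clauses

A mini-gringo program is a finite set of *basic rules* $A\leftarrow Body$, *choice rules* $\{A\}\leftarrow Body$ and *constraints* $\leftarrow Body$. A body is a conjunction of comparisons and of atoms preceded by at most two negations.

The *precomputed terms* are the numerals, the symbolic constants, $\mathit{inf}$ and $\mathit{sup}$. A ground term, which may contain arithmetic operations and intervals, has a finite set of precomputed terms as its *values*. An *instance* of a rule replaces its variables by precomputed terms.

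**Definition 2.1 (Clauses).** Take an instance of a rule of $\Pi$, and replace every argument of an atom or comparison by one of its values. If all comparisons become true, delete them. The result is a *clause* of $\Pi$.

**Definition 2.2 (Classes of Programs).**

- A program is *positive* if it has no negation and no constraints.
- A positive program is *plain* if it has no comparisons and all its terms are variables or precomputed terms.
- A predicate $e$ is an *input predicate* if its only rule is $\{e(X_1,\dots,X_k)\}$, with distinct variables.
- A *Datalog program* is a plain program whose only choice rules are those of its input predicates.
- A pair $\Pi_1,\Pi_2$ is *separated* if no predicate occurs both in the head of a basic rule and in the head of a choice rule of $\Pi_1\cup\Pi_2$.

Rules need not be safe. The clauses of a plain program are its instances. Two Datalog programs with the same input predicates are separated. When displaying programs, we omit the choice rules of input predicates.

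## 2.2 Ordered Completion and Its Models

When we compare two programs, we form both completions over the set $\mathcal L$ of predicates that occur in either. All atoms are over $\mathcal L$, and the sets $I$, $U$ and $W$ below consist of precomputed atoms.

The sentence $OC(\Pi)$ uses a new predicate $<_{qp}$ for all $q,p\in\mathcal L$. It is the conjunction of the rules of $\Pi$ read classically, irreflexivity and transitivity axioms for the new predicates, and one *support formula* for each $p\in\mathcal L$:
$$
\forall\mathbf x\Big(p(\mathbf x)\to\bigvee_R\exists\mathbf y\big(F_R(\mathbf x)\land\bigwedge_{q(\mathbf t)}\exists\mathbf z\,(val_{\mathbf t}(\mathbf z)\land q(\mathbf z)\land\mathbf z<_{qp}\mathbf x)\big)\Big).
$$
Here $R$ ranges over the rules for $p$, the tuple $\mathbf y$ lists the variables of $R$, and $q(\mathbf t)$ ranges over its positive body atoms. The formula $val_{\mathbf t}(\mathbf z)$ says that $\mathbf z$ is a value of $\mathbf t$. The formula $F_R(\mathbf x)$ says that the body holds and that $\mathbf x$ is a value of the head arguments. For choice rules it also contains $\lnot\lnot p(\mathbf x)$.

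The sentence $OC^*(\Pi)$ has $lvl_q(\mathbf z)<lvl_p(\mathbf x)$ in place of $\mathbf z<_{qp}\mathbf x$. Instead of the order axioms, it states that the integer-valued functions $lvl_p$ are non-negative.

A *standard* interpretation has the precomputed terms as its domain and gives the built-in symbols their usual meaning. For $OC$, it amounts to a pair $(I,\prec)$, where $I$ is the set of true atoms and $\prec$ is a relation on all precomputed atoms. For $OC^*$, it amounts to a pair $(I,\ell)$, where $\ell$ maps atoms to integers. We write $a\prec_\ell b$ for $\ell(a)<\ell(b)$.

The quantifiers in the formulas above select an instance and values for its terms, that is, a clause. This gives the following description.

**Lemma 2.3.** *The pair $(I,\prec)$ satisfies $OC(\Pi)$ iff*

- **(O)** *$\prec$ is a strict partial order,*
- **(C)** *$I$ satisfies all basic clauses and constraint clauses of $\Pi$, and*
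- **(S)** *every $a\in I$ is the head atom of a clause whose body is true in $I$ and whose positive body atoms all precede $a$.*

*The pair $(I,\ell)$ satisfies $OC^*(\Pi)$ iff $\ell$ has values in $\mathbb N$ and $(I,\prec_\ell)$ satisfies $OC(\Pi)$.*

**Theorem 2.4** [Heuer, 2025, Section 4.3]**.** *A set $I$ is a stable model of $\Pi$ iff $(I,\ell)$ satisfies $OC^*(\Pi)$ for some $\ell$.*

Except in Section 5.2, the words *model* and *entails* refer to standard interpretations.

**Definition 2.5 (Order and Level Equivalence).** Two programs are *order equivalent* if $OC(\Pi_1)$ and $OC(\Pi_2)$ have the same models. They are *level equivalent* if $OC^*(\Pi_1)$ and $OC^*(\Pi_2)$ have the same models.

By Lemma 2.3, order equivalent programs are level equivalent. By Theorem 2.4, level equivalent programs have the same stable models, finite or infinite.

# 3 Simulation for Positive Programs

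In this chapter, we remove condition (C) from the equivalence problem. Section 3.1 defines simulation, which refers only to support. Section 3.2 shows that, for separated pairs, mutual simulation is the same as equivalence. All programs in this chapter are positive.

## 3.1 Definition of Simulation

Let $T_\Pi(U)$ be the set of head atoms of those basic and choice clauses of $\Pi$ whose body atoms lie in $U$. We abbreviate $T_{\Pi_i}$ to $T_i$. We write $U_{\prec a}=\{b\in U\mid b\prec a\}$, and likewise $U_{\preceq a}$.

**Definition 3.1 (Orderable Sets and Simulation).** A strict partial order $\prec$ *supports* $U$ for $\Pi$ if $a\in T_\Pi(U_{\prec a})$ for all $a\in U$. If such an order exists, $U$ is *$\Pi$-orderable*.

The program $\Pi_2$ *simulates* $\Pi_1$ if
$$T_1(U)\subseteq U\cup T_2(U)\tag{3.1}$$
for every $\Pi_1$-orderable set $U$. It *finitely simulates* $\Pi_1$ if (3.1) holds for every finite $\Pi_1$-orderable set. A *counterexample* is a pair $(U,a)$ such that $U$ is $\Pi_1$-orderable and $a\in T_1(U)\setminus(U\cup T_2(U))$.

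An orderable set is an unfinished derivation, and it need not be closed under the rules. Simulation says that whenever $\Pi_1$ can continue one of its derivations with a new atom, $\Pi_2$ can add the same atom in one step.

We will use two simple facts. If $\prec$ supports $U$, then it supports each $U_{\prec a}$, by transitivity. Moreover, every larger strict partial order supports $U$ as well.

**Example 3.2.** Program (1.2) simulates (1.1), since its bodies are smaller. Conversely, let $U$ be finite and orderable for (1.2), and let $t(z,y)\in U$. A minimal atom of the form $t(\cdot,y)$ in $U$ must be supported by the first rule, so $v(y)\in U$. Hence (1.1) finitely simulates (1.2).

However, (1.1) does not simulate (1.2). As in Heuer's infinite transitive closure example, take
$$U=\{e(i,i+1)\mid i\ge0\}\cup\{t(i,b)\mid i\ge1\},$$
with the $e$-atoms first and $t(i+1,b)\prec t(i,b)$. Then $(U,t(0,b))$ is a counterexample.

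## 3.2 The Simulation Theorem

We first show that unfinished derivations can be finished. Let $cl_\Pi(W)$ be the least superset of $W$ that is closed under the basic clauses of $\Pi$.

**Lemma 3.3.** *Let $\prec$ support $W$ for $\Pi$. Then $OC(\Pi)$ has a model whose true atoms are $cl_\Pi(W)$ and in which the true predecessors of each $a\in W$ are exactly $W_{\prec a}$. If $W$ is finite and $\prec$ is linear on $W$, then $OC^*(\Pi)$ has such a model too.*

*Proof.* Put $W_0=W$. Obtain $W_{k+1}$ from $W_k$ by adding the heads of all basic clauses with body in $W_k$. Bodies are finite, so $cl_\Pi(W)=\bigcup_kW_k$.

Keep the order on $W$, place each layer $W_{k+1}\setminus W_k$ above all of $W_k$, and leave the false atoms unrelated. Then (O), (C) and (S) hold.

In the finite linear case, number the atoms of $W$ from $0$ in increasing order. Give level $|W|+k$ to $W_{k+1}\setminus W_k$ and level $0$ to the false atoms. ∎

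**Lemma 3.4.** *If $OC(\Pi_1)$ entails $OC(\Pi_2)$, then $\Pi_2$ simulates $\Pi_1$. If $OC^*(\Pi_1)$ entails $OC^*(\Pi_2)$, then $\Pi_2$ finitely simulates $\Pi_1$.*

*Proof.* Let $U$ be $\Pi_1$-orderable, and finite in the second case. Let $a\in T_1(U)\setminus U$. Extend a supporting order of $U$ to a linear order and put $a$ on top. This order supports $U\cup\{a\}$ for $\Pi_1$.

Lemma 3.3 gives a model for $\Pi_1$ in which $a$ is true and its true predecessors are exactly $U$. By assumption, this is also a model for $\Pi_2$. Condition (S) yields $a\in T_2(U)$. ∎

For the converse in the level mapping version, we have to pass from finite sets to infinite ones.

**Lemma 3.5.** *Let $\ell$ have values in $\mathbb N$, and let $\prec_\ell$ support $U$ for $\Pi_1$. Then every finite subset of $U$ lies in a finite $\Pi_1$-orderable subset of $U$. If $\Pi_2$ finitely simulates $\Pi_1$, then $U$ satisfies (3.1).*

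*Proof.* Fix a supporting clause for each atom of $U$, and close the given finite set under adding the body atoms of these clauses. Bodies are finite and levels decrease, so the result is finite. It is supported by $\prec_\ell$.

If $a\in T_1(U)\setminus U$, it follows that $a\in T_1(U')\setminus U'$ for some finite orderable $U'\subseteq U$. Finite simulation gives $a\in T_2(U')\subseteq T_2(U)$. ∎

The next proof is the point at which the two directions of the equivalence help each other.

**Lemma 3.6.** *Let $\Pi_1,\Pi_2$ be separated. If they simulate each other, they are order equivalent. If they finitely simulate each other, they are level equivalent.*

*Proof.* Let $(I,\prec)$ be a model of $OC(\Pi_1)$. By symmetry, it suffices to verify (S) and (C) for $\Pi_2$.

For (S), let $a\in I$. The set $U=I_{\prec a}$ is $\Pi_1$-orderable, and $a\in T_1(U)\setminus U$. Since $\Pi_2$ simulates $\Pi_1$, we have $a\in T_2(U)$. Thus $\prec$ supports $I$ for $\Pi_2$.

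For (C), suppose that a basic clause of $\Pi_2$ has its body in $I$ and its head $a$ outside $I$. We have just shown that $I$ is $\Pi_2$-orderable. Since $\Pi_1$ simulates $\Pi_2$, some clause of $\Pi_1$ has head atom $a$ and body in $I$. This clause is basic, because the pair is separated. That contradicts (C) for $\Pi_1$.

For level equivalence, use the same argument with $\prec_\ell$. Lemma 3.5 justifies both uses of simulation. ∎

Lemmata 3.4 and 3.6 together give the result of this chapter.

**Theorem 3.7 (Simulation Theorem).** *A separated pair of positive programs is order equivalent iff the programs simulate each other. It is level equivalent iff they finitely simulate each other.*

In particular, programs (1.1) and (1.2) are level equivalent but not order equivalent.

# 4 Deciding Equivalence for Plain Programs

In this chapter, we search for counterexamples in the form of trees. Section 4.1 shows how a possibly infinite tree gives an orderable set. Section 4.2 describes trees by finite data and obtains both decision procedures from one operator. Section 4.3 proves the lower bound and states the main theorem.

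## 4.1 From Trees to Orders

**Definition 4.1 (Trees).** A *tree* of a positive program $\Pi$ is a finite or infinite rooted tree in which every node $u$ carries a clause $R_u$ of $\Pi$. The head atom $a_u$ of $R_u$ is the *atom of $u$*. The node $u$ has one child for each body atom of $R_u$, and that body atom is the atom of the child. A tree is *transient* if no atom occurs infinitely often on one branch.

Even a tree without repetitions on its branches does not directly define an order, since $a$ can lie below $b$ on one branch and above it on another. We therefore select one clause per atom. The next lemma is a form of positional determinacy for games with infinitely many priorities [Grädel and Walukiewicz, 2006]. We give a direct proof.

**Lemma 4.2.** *The set of atoms of a transient tree of $\Pi$ has a $\Pi$-orderable subset that contains the atom of the root.*

*Proof.* Enumerate the atoms of the given tree $\mathcal T_0$ as $c_1,c_2,\dots$. We construct transient trees $\mathcal T_k$ with the same root atom such that

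1. every clause of $\mathcal T_k$ occurs in $\mathcal T_{k-1}$, and
2. all nodes of $\mathcal T_k$ with atom $c_k$ carry the same clause.

If $c_k$ does not occur in $\mathcal T_{k-1}$, we keep the tree. Otherwise, by transience, some node $w$ with atom $c_k$ has no proper descendant with that atom. Replace the subtree at every topmost node with atom $c_k$ by a copy of the subtree at $w$.

Properties 1 and 2 hold, since only the roots of the copies now have atom $c_k$. An infinite branch of the new tree is either an old branch, or ends with a copy of a tail of an old branch. So the new tree is transient.

Let $W$ be the set of atoms that occur in every $\mathcal T_k$. It contains the root atom. By properties 1 and 2, each $c_j\in W$ has one and the same clause $\rho(c_j)$ at all its occurrences in all $\mathcal T_k$ with $k\ge j$. The body atoms of $\rho(c_j)$ occur in all these trees and, by property 1, in the earlier ones. Hence they lie in $W$.

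Draw an edge from each $c\in W$ to each body atom of $\rho(c)$. A cycle among $c_1,\dots,c_k$ would give a branch of $\mathcal T_k$ that follows this cycle forever, contrary to transience. So the graph is acyclic. Put $b\prec c$ if there is a non-empty path from $c$ to $b$. This order supports $W$. ∎

## 4.2 The Type Operator

Fix plain programs $\Pi_1,\Pi_2$, and let $C$ be the set of precomputed terms occurring in them. For an expression $E$, let $tm(E)$ consist of $C$ and the precomputed terms in $E$. A *substitution* replaces some variables by precomputed terms.

We summarise a subtree by the fragments of bodies of $\Pi_2$ that can be matched in it. This idea is taken from Chaudhuri and Vardi [1992]. We also record single atoms, in order to exclude repetitions on a branch.

**Definition 4.3 (Patterns and Types).** A *pattern* is the empty set, a set $\{b\}$ with $b$ a precomputed atom, or a set $B\theta$, where $B$ is a subset of the body of a rule of $\Pi_2$ and $\theta$ is a substitution.

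- A pattern $P$ *holds* in $U$ if $P\eta\subseteq U$ for some substitution $\eta$.
- It is *over* a precomputed atom $a$ if $tm(P)\subseteq tm(a)$.
- It is *assembled* from sets of patterns $\mathcal P_1,\dots,\mathcal P_m$ if $P\theta=P_1\cup\dots\cup P_m$ for some $\theta$ and some $P_i\in\mathcal P_i\cup\{\emptyset\}$, no two of which share a variable.

A *type* is a pair $(a,\mathcal P)$, where $a$ is a precomputed atom and $\mathcal P$ is a set of patterns over $a$.

Patterns are closed under subsets and substitutions. If all members of all $\mathcal P_i$ hold in $U$, then so does every pattern assembled from them.

Take a rule of $\Pi_2$ and a substitution, defined exactly on its head variables, that turns its head atom into $a$. Applying the substitution to the body gives a pattern over $a$, which we call a *body for $a$*. Thus $a\in T_2(U)$ iff some body for $a$ holds in $U$.

**Definition 4.4 (Steps and the Type Operator).** Let $\mathcal S$ be a set of types. A *step over $\mathcal S$* consists of a clause of $\Pi_1$, with head atom $a$ and body atoms $b_1,\dots,b_m$, and of types $(b_i,\mathcal P_i)\in\mathcal S$ such that
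$$\{a\}\notin\mathcal P_i\qquad(1\le i\le m).\tag{4.1}$$

- The step *yields* a type $(a,\mathcal P)$ if $\mathcal P$ contains every pattern over $a$ that is assembled from $\{\{a\}\},\mathcal P_1,\dots,\mathcal P_m$.
- The step is *critical* if no body for $a$ is assembled from $\mathcal P_1,\dots,\mathcal P_m$.

The set of all types yielded by steps over $\mathcal S$ is denoted by $\Phi(\mathcal S)$.

A *renaming* is a permutation of the precomputed terms that fixes each member of $C$. The operator $\Phi$ is monotone and commutes with renamings. So all sets obtained by iterating it from $\emptyset$, or from the set of all types, are closed under renamings. Up to renaming there are only finitely many types. Hence the two iterations reach the least fixpoint $\mu\Phi$ and the greatest fixpoint $\nu\Phi$ after finitely many rounds.

The next two lemmata show that $\nu\Phi$ decides simulation and $\mu\Phi$ decides finite simulation.

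**Lemma 4.5.** *If there is a counterexample $(U,a)$, then there is a critical step over $\nu\Phi$. If $U$ is finite, there is one over $\mu\Phi$.*

*Proof.* Let $\prec$ support $U$ for $\Pi_1$. For $b\in U$, let $\mathcal P(b)$ be the set of patterns over $b$ that hold in $U_{\preceq b}$. Put $\mathcal S=\{(b,\mathcal P(b))\mid b\in U\}$.

Each $b\in U$ has a clause with body atoms $b_1,\dots,b_m\in U_{\prec b}$. Since $b\notin U_{\preceq b_i}$, this clause and the types $(b_i,\mathcal P(b_i))$ form a step. The pattern $\{b\}$ and all members of the sets $\mathcal P(b_i)$ hold in $U_{\preceq b}$. So the step yields $(b,\mathcal P(b))$.

Therefore $\mathcal S\subseteq\Phi(\mathcal S)$, which implies $\mathcal S\subseteq\nu\Phi$. If $U$ is finite, induction along $\prec$ gives $\mathcal S\subseteq\mu\Phi$.

Finally, take a clause of $\Pi_1$ with head atom $a$ and body in $U$, together with the types of its body atoms in $\mathcal S$. This is a step because $a\notin U$. It is critical because $a\notin T_2(U)$. ∎

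For the converse, we unfold a critical step into a tree, using new terms wherever possible.

**Lemma 4.6.** *If there is a critical step over $\nu\Phi$, then there is a counterexample. If there is one over $\mu\Phi$, then there is a counterexample with a finite set.*

*Proof.* We build a tree of $\Pi_1$ in breadth-first order. The root carries the critical step. Every other node $u$ receives a type $(a_u,\mathcal P_u)$ from the step at its parent. We choose a step over $\nu\Phi$ that yields this type, and let $R_u$ be its clause.

In the case of $\mu\Phi$, we choose the step over $\Phi^{k-1}(\emptyset)$, where $k$ is least with $(a_u,\mathcal P_u)\in\Phi^k(\emptyset)$. The tree is then finite.

A renaming that fixes $tm(a_u)$ pointwise also fixes the type of $u$. By applying such a renaming to the chosen step, we arrange that the terms in $tm(R_u)\setminus tm(a_u)$ occur in no clause chosen earlier. Let $A(u)$ be the set of atoms of the subtree at $u$.

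*Claim 1. If a term $d$ occurs both in a clause inside the subtree at $v$ and in a clause outside it, then $d\in tm(a_v)$.*

We may assume $d\notin C$. Let $w$ be the first node whose clause contains $d$. At any other node whose clause contains $d$, the term occurs in the head atom, and so also in the clause of the parent. Hence all these nodes are descendants of $w$, and $d$ occurs in the atom of every node other than $w$ on their paths to $w$. The occurrence outside the subtree at $v$ shows that $w$ is outside it. So the path from the inside occurrence to $w$ passes through $v\ne w$. This proves the claim.

*Claim 2. Let $u$ have children $v_1,\dots,v_m$. Let $W_0\subseteq\{a_u\}$ and $W_i\subseteq A(v_i)$ for $i\ge1$. If a pattern $P$ over $a_u$ holds in $W_0\cup\dots\cup W_m$, then some $P\theta$ is a union $P_0\cup\dots\cup P_m$ of patterns without shared variables, where $P_0\subseteq W_0$ and each other $P_i$ is over $a_{v_i}$ and holds in $W_i$.*

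Let $P\eta\subseteq\bigcup_iW_i$, and let $\theta$ be the restriction of $\eta$ to the variables with values in $tm(R_u)$. Put each atom of $P\theta$ into one set $P_i$ such that $\eta$ maps it into $W_i$.

The variables left in $P\theta$ have values outside $tm(R_u)$. Hence $P_0$ has no variables, and $P_0\subseteq W_0$. For $i\geq1$, each precomputed term of $P_i$ lies in $tm(R_u)$ and occurs in $W_i$. By Claim 1, it lies in $tm(a_{v_i})$. Finally, the value of a variable shared by $P_i$ and $P_j$ would occur in two different subtrees. By Claim 1 it would lie in $tm(a_{v_i})\subseteq tm(R_u)$, which is impossible.

*Claim 3. If $u$ is not the root, then every pattern over $a_u$ that holds in $A(u)$ belongs to $\mathcal P_u$.*

Patterns are finite. So such a pattern holds, for some $k$, in the set of atoms of the subtree at distance less than $k$ from $u$. We use induction on $k$, for all $u$ at once. For $k=0$, the pattern is empty and thus trivially assembled. For $k+1$, Claim 2 and the induction hypothesis show that it is assembled from $\{\{a_u\}\},\mathcal P_{v_1},\dots,\mathcal P_{v_m}$. In both cases it lies in $\mathcal P_u$, since the step at $u$ yields $(a_u,\mathcal P_u)$.

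We can now finish the proof. Suppose that $a_u\in A(v)$ for a child $v$ of $u$. By Claim 1, the pattern $\{a_u\}$ is over $a_v$. By Claim 3, it belongs to $\mathcal P_v$, contrary to (4.1). So no atom repeats on a branch, and the tree is transient.

Let $a$ be the root atom, and let $W'$ be the set of atoms of all other nodes. If a body for $a$ held in $W'$, then Claim 2, with $W_0=\emptyset$, and Claim 3 would show that the root step is not critical. Hence $a\notin T_2(W')$.

Lemma 4.2 gives a set $W$ with $a\in W\subseteq W'\cup\{a\}$ and an order $\prec$ that supports it for $\Pi_1$. Put $U=W_{\prec a}$. Then $U$ is $\Pi_1$-orderable, $a\in T_1(U)\setminus U$, and $U\subseteq W'$. Thus $(U,a)$ is a counterexample, and $U$ is finite if the tree is. ∎

**Lemma 4.7.** *For plain programs of total length $n$, simulation and finite simulation can be decided in time $2^{2^{O(n\log n)}}$.*

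*Proof.* Let $D$ consist of $C$ and $n$ further terms. There are $2^{O(n\log n)}$ atoms, clauses and patterns with terms in $D$. Hence there are $2^{2^{O(n\log n)}}$ types and steps with terms in $D$.

An atom or clause has at most $n$ terms outside $C$, so every type and every step can be renamed into $D$. If a step yields a type whose terms already lie in $D$, the renaming can be chosen to fix that type. We can therefore carry out both iterations, and the search for a critical step, within $D$.

The number of rounds is at most one more than the number of types. Assembly is tested by trying all substitutions into $D$ and all choices of the parts. Lemmata 4.5 and 4.6 show that the procedure is correct. ∎

## 4.3 The Decidability Theorem

For the lower bound we use a familiar scheme [Chaudhuri and Vardi, 1992]. Recursive rules generate a candidate computation, and non-recursive rules detect its errors. The reduction below also works for orders that are not well-founded.

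**Lemma 4.8.** *Order equivalence and level equivalence are 2EXPTIME-hard for Datalog programs with the same input predicates.*

*Proof.* Alternating exponential space equals 2EXPTIME [Chandra et al., 1981]. Fix an alternating machine that uses exponential space, and an input $w$. We may assume that all computations halt and that non-halting configurations have two successors.

Configurations are words of length $2^k$, with $k\ge2$ polynomial in $|w|$. The first and last letters are always $\#$. Exactly one letter is a *head letter*, which includes the state. An inner letter of the $j$-th successor is a function $f_j$ of the letter at the same position and its two neighbours.

We write positions as $k$-tuples over $\{0,1\}$, called *addresses*. A *template* is a tuple of bits and variables. We need two families of templates.

- The addresses can be partitioned into polynomially many templates, on each of which the initial configuration is constant. Indeed, it consists of $O(|w|+1)$ constant intervals, and each interval is a union of at most $2k$ blocks with a fixed prefix.
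- The pairs $(\mathbf u,\mathbf u')$ of consecutive $(k-1)$-bit numbers are the binary instances of the $k-1$ pairs $(\mathbf Z01\cdots1,\ \mathbf Z10\cdots0)$. So the triples of consecutive addresses are the binary instances of the $2(k-1)$ triples $(\mathbf u0,\mathbf u1,\mathbf u'0)$ and $(\mathbf u1,\mathbf u'0,\mathbf u'1)$.

The input predicates are $init$, $next_1$, $next_2$, and $cell_s$ for each letter $s$. The program $\Pi_1$ contains the facts $bit(0)$ and $bit(1)$ and the following rules, for all letters $s$, all $0\le i<k$ and $j\in\{1,2\}$. We write $\mathbf Z_i$ for $Z_1,\dots,Z_i$.
$$
\begin{aligned}
full_k(K,\mathbf Z_k)&\leftarrow cell_s(K,\mathbf Z_k),\\
full_i(K,\mathbf Z_i)&\leftarrow full_{i+1}(K,\mathbf Z_i,0)\land full_{i+1}(K,\mathbf Z_i,1),\\
has_s(K)&\leftarrow full_0(K)\land cell_s(K,\mathbf Z_k)\land bit(Z_1)\land\dots\land bit(Z_k).
\end{aligned}
$$
For accepting, existential and universal head letters $s$, respectively, it contains
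$$
\begin{aligned}
acc(K)&\leftarrow has_s(K),\\
acc(K)&\leftarrow has_s(K)\land next_j(K,L)\land acc(L),\\
acc(K)&\leftarrow has_s(K)\land next_1(K,L)\land acc(L)\land next_2(K,L')\land acc(L').
\end{aligned}
$$
Finally, it contains the *error rules*:

- $g\leftarrow init(K)\land cell_s(K,\mathbf u)$, for each template $\mathbf u$ of the first family and each letter $s$ other than the initial letter on $\mathbf u$;
- $g\leftarrow cell_s(K,\mathbf u)$, for $s\ne\#$ and $\mathbf u$ the first or last address;
- $g\leftarrow next_j(K,L)\land\bigwedge_{i=1}^3cell_{s_i}(K,\mathbf u_i)\land cell_s(L,\mathbf u_2)$, for each triple $(\mathbf u_1,\mathbf u_2,\mathbf u_3)$ of the second family and all letters with $s\ne f_j(s_1,s_2,s_3)$.

Let $\Pi_2=\Pi_1\cup\{g\leftarrow init(K)\land acc(K)\}$. Both programs can be constructed in polynomial time.

Suppose that $w$ is accepted. Name the nodes of an accepting computation tree by distinct terms, and describe the tree by input atoms. Add the $bit$-, $full$-, $has$- and $acc$-atoms derivable from them. The resulting set $U$ is finite and $\Pi_2$-orderable, and no error body holds in it. So $g\in T_2(U)\setminus(U\cup T_1(U))$. By Theorem 3.7, the programs are neither level nor order equivalent.

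Conversely, suppose that one of the equivalences fails. Clearly $\Pi_2$ simulates $\Pi_1$. By Theorem 3.7, there is then a $\Pi_2$-orderable set $U$ that contains $init(d_0)$ and $acc(d_0)$ for some $d_0$, and in which no error body holds.

Say that $d$ *encodes* a configuration if, for all addresses $\mathbf u$, we have $cell_s(d,\mathbf u)\in U$ exactly when $s$ is its letter at $\mathbf u$. Whenever $acc(d)\in U$, support gives $full_0(d)\in U$, and hence at least one letter for $d$ at every address. The absence of errors now has two consequences. First, $d_0$ encodes the initial configuration. Second, if $d$ encodes a non-halting configuration and $next_j(d,d'),acc(d')\in U$, then $d'$ encodes its $j$-th successor.

Let $d$ encode a reachable configuration, with $acc(d)\in U$. The clause that supports $acc(d)$ contains an atom $has_s(d)$, and $s$ must be the head letter of that configuration. Induction on the height of its computation tree shows that the configuration leads to acceptance. Applying this to $d_0$ shows that $w$ is accepted.

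Thus each equivalence holds iff $w$ is rejected. This suffices, as 2EXPTIME is closed under complement. ∎

Theorem 3.7 and Lemmata 4.7 and 4.8 give our main result.

**Theorem 4.9 (Decidability Theorem).** *For separated pairs of plain programs, order equivalence and level equivalence are both 2EXPTIME-complete. Hardness holds already for Datalog programs with the same input predicates.*

# 5 Verification Using Simulation

We now relate these results to verification. Section 5.1 applies the decision procedure to arbitrary programs. Section 5.2 compares what a first-order prover can derive from the two versions. Section 5.3 establishes the limits of decidability, and Section 5.4 summarises.

## 5.1 A Test for Arbitrary Programs

Negation and arithmetic can be hidden in input predicates.

**Definition 5.1 (Skeletons).** The *skeletons* of two mini-gringo programs are obtained as follows.

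1. In head atoms and positive body atoms, replace each argument $t$ that is neither a variable nor precomputed by a new variable $V$, and add $V=t$ to the body.
2. Replace $\{A\}\leftarrow Body$ by $A\leftarrow Body\land\mathit{not}\ \mathit{not}\ A$. Give every constraint the same new head $bad$.
3. Replace each comparison or negated literal $B$ by $e_B(\mathbf X)$, where $\mathbf X$ lists its variables in order of first occurrence. Use the same new predicate for expressions that differ only in the names of their variables. Make all $e_B$ input predicates of both programs.

**Theorem 5.2.** *For arbitrary mini-gringo programs, order equivalence and level equivalence of their skeletons are decidable in doubly exponential time. Each implies the corresponding equivalence of the programs, and hence that they have the same stable models.*

*Proof.* The skeletons are Datalog programs of polynomial size with the same input predicates, so Theorem 4.9 applies.

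Step 1 does not change the clauses. The replacement of choice rules changes neither (C) nor (S). Now let $(I,\prec)$ satisfy (O). Add to $I$ those atoms $e_B(\mathbf r)$ for which the corresponding instance of $B$ is true in $I$ for some choice of values. Leave $bad$ false, and place all $e_B$-atoms below the old atoms. For a non-negative level mapping, raise the old levels by one and give the new atoms level $0$.

By Lemma 2.3, the original interpretation is a model for $\Pi_i$ iff the extended one is a model for its skeleton. The extension does not depend on $i$, which proves the claim. ∎

**Example 5.3.** Suppose that the only rules for $d$ are
$$
\begin{aligned}
d(X,Y,1)&\leftarrow e(X,Y)\land\mathit{not}\ b(Y),\\
d(X,Y,N+1)&\leftarrow e(X,Z)\land d(Z,Y,N)\land\mathit{not}\ b(Y).
\end{aligned}
$$
Deleting the last literal gives level equivalent skeletons, by the argument of Example 3.2. So the test certifies this deletion, whatever the other rules of the program are.

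## 5.2 Provability

Programs (1.1) and (1.2) suggest that a prover should verify more equivalences with level mappings. We show that this requires additional axioms about the levels.

A *background theory* is a set $Ax$ of sentences that are true in all standard interpretations and contain no order predicates or level functions. We require it to include the inequalities between distinct precomputed terms, the true comparisons between numerals, and the irreflexivity and transitivity of $<$. It may include all of true arithmetic, as well as induction for formulas with program predicates. In this section, $\models$ denotes first-order consequence over arbitrary interpretations.

**Theorem 5.4.** *For all mini-gringo programs $\Pi_1,\Pi_2$ and every background theory $Ax$, the following are equivalent:*

1. $Ax\models OC(\Pi_1)\to OC(\Pi_2)$,
2. $Ax\models OC^*(\Pi_1)\to OC^*(\Pi_2)$.

*For plain programs, both hold iff $OC(\Pi_1)$ entails $OC(\Pi_2)$ over standard interpretations.*

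*Proof.* Assume 1, and take a model of $Ax$ and $OC^*(\Pi_1)$. Define the order predicates by comparing levels. Then $OC(\Pi_1)$ holds, hence $OC(\Pi_2)$, and hence $OC^*(\Pi_2)$.

Assume that 1 fails. By compactness and the Löwenheim–Skolem theorem, there is a countable model of $Ax$, $OC(\Pi_1)$ and $\lnot OC(\Pi_2)$ that has integer elements $c_r\ge0$, for $r\in\mathbb Q$, with $c_r<c_s$ whenever $r<s$. Indeed, any finitely many of these requirements are met by numerals.

The order predicates define a strict partial order on the countably many atoms over this model. We extend it to a linear order. If a support formula of $\Pi_2$ fails at an atom $a$, we choose the extension so that the old predecessors of $a$ come first, then $a$, and then the rest. Otherwise, the failing conjunct of $OC(\Pi_2)$ contains no order predicates, and we take any extension. In both cases $OC(\Pi_2)$ remains false. The sentence $OC(\Pi_1)$ remains true, since order predicates occur only positively in support formulas.

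Every countable linear order has an embedding $f$ into $\mathbb Q$. Give each atom $b$ the level $c_{f(b)}$. Then $OC^*(\Pi_1)$ is true and $OC^*(\Pi_2)$ is false, so 2 fails.

Finally, 1 always implies entailment over standard interpretations. For plain programs, the two sentences mention only equality, the finitely many terms in $C$, the predicates in $\mathcal L$ and the order predicates. A countable countermodel to 1 is infinite and gives distinct values to the members of $C$. A bijection onto the precomputed terms that respects $C$ turns it into a standard countermodel. ∎

Thus the level equivalence of (1.1) and (1.2) follows from no background theory, although the procedure of Chapter 4 establishes it.

## 5.3 Limitations

We use deterministic two-counter machines, started in state $s_0$ with both counters zero. The halting state $h$ has no instruction. Every other state either increments a counter, or tests a counter and decrements it if it is not zero. Halting is $\Sigma^0_1$-complete [Minsky, 1967].

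For such a machine $\mathcal M$, let $Sim$ have the input predicates $zero$, $succ$ and $last$, and the rule $c_{s_0}(X,X,X)\leftarrow zero(X)$. An increment of the first counter that leads from $s$ to $s'$ contributes the *transition rule*
$$c_{s'}(N',X',Y)\leftarrow c_s(N,X,Y)\land succ(N,N')\land succ(X,X').$$
A test that leads to $s'$ on zero and to $s''$ otherwise contributes
$$
\begin{aligned}
c_{s'}(N',X,Y)&\leftarrow c_s(N,X,Y)\land succ(N,N')\land zero(X),\\
c_{s''}(N',X',Y)&\leftarrow c_s(N,X,Y)\land succ(N,N')\land succ(X',X).
\end{aligned}
$$
The second counter is treated in the same way.

A *walk* in a set of atoms is a sequence $d_0,d_1,\dots$, possibly with repetitions, such that the set contains $zero(d_0)$ and all $succ(d_i,d_{i+1})$. Counters never exceed the number of steps taken. Induction therefore gives two facts.

- **(F1)** Let a set closed under $Sim$ contain a walk $d_0,\dots,d_k$. If $\mathcal M$ is in configuration $(s,x,y)$ after $k$ steps, then the set contains $c_s(d_k,d_x,d_y)$.
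- **(F2)** From $zero(0)$ and atoms $succ(i,i+1)$ with $i\ge0$, the program $Sim$ derives $c_s(k,x,y)$ only if $\mathcal M$ is in configuration $(s,x,y)$ after $k$ steps.

We extend $Sim$ by the rules
$$p\leftarrow zero(X)\land ray(X),\qquad ray(X)\leftarrow succ(X,Y)\land ray(Y).$$
The program $\Pi_\infty$ additionally has $q\leftarrow c_h(N,X,Y)$. The program $\Pi_{fin}$ instead has $ray(X)\leftarrow last(X)$ and, for all states $s$, the rule $q\leftarrow c_s(N,X,Y)\land last(N)$.

**Lemma 5.5.**

1. *$OC(\Pi_\infty)$ entails $p\to q$ iff $\mathcal M$ halts. The same holds for the ordinary completion of $\Pi_\infty$.*
2. *$OC^*(\Pi_{fin})$ entails $p\to q$ iff $\mathcal M$ does not halt.*

*Proof.* For 1, note that the ordered completion entails the ordinary one. In a model of the ordinary completion that contains $p$, support gives an infinite walk. If $\mathcal M$ halts, (F1) gives $q$.

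If $\mathcal M$ does not halt, take the atoms $zero(0)$, $p$, $succ(i,i+1)$ and $ray(i)$ for $i\ge0$. They are orderable, with the inputs first, $ray(i+1)\prec ray(i)$, and $p$ last. Lemma 3.3 extends them to a model of $OC(\Pi_\infty)$. By (F2), it does not contain $q$.

For 2, levels cannot decrease forever. So a model that contains $p$ has a finite walk ending in a term that satisfies $last$. If $\mathcal M$ does not halt, (F1) gives $q$.

If $\mathcal M$ halts after $k$ steps, apply Lemma 3.3 to $zero(0)$, $last(k+1)$ and the atoms $succ(i,i+1)$ for $0\le i\le k$. The resulting model contains $p$. By (F2), it does not contain $q$. ∎

**Theorem 5.6 (One Direction Is Undecidable).** *For Datalog programs with the same input predicates, it is $\Sigma^0_1$-complete whether $OC(\Pi_1)$ entails $OC(\Pi_2)$, and $\Pi^0_1$-complete whether $OC^*(\Pi_1)$ entails $OC^*(\Pi_2)$.*

*Proof.* Let $\Pi_1$ be $\Pi_\infty$ or $\Pi_{fin}$, respectively, and let $\Pi_2=\Pi_1\cup\{q\leftarrow p\}$. Adding a rule preserves (O) and (S). So the entailment holds iff all models for $\Pi_1$ satisfy $p\to q$, and Lemma 5.5 gives hardness.

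Membership in $\Sigma^0_1$ follows from Theorem 5.4, applied to a decidable background theory, and the completeness theorem.

For level mappings, we claim that entailment fails iff

- $\Pi_2$ does not finitely simulate $\Pi_1$, or
- some basic clause of $\Pi_2$ has its body in a finite $\Pi_1$-orderable set $W$ and its head $a$ outside $cl_{\Pi_1}(W)$.

Either condition refutes entailment, by Lemmata 3.4 and 3.3. Conversely, let $(I,\ell)$ be a countermodel, and suppose that finite simulation holds. As in Lemma 3.6, condition (S) holds for $\Pi_2$, so (C) must fail. By Lemma 3.5, the body of a violated clause lies in a finite orderable $W\subseteq I$. Its head is outside $cl_{\Pi_1}(W)\subseteq I$.

For given $W$ and $a$, orderability is decidable. So is $a\in cl_{\Pi_1}(W)$, because in a derivation all terms outside $tm(W\cup\{a\})$ can be replaced by a single term. Hence failure of entailment is recursively enumerable. ∎

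**Remark 5.7.** Compare $\Pi_\infty\cup\{g\leftarrow q\}$ with $\Pi_\infty\cup\{g\leftarrow q,\ g\leftarrow p\}$. By Lemma 5.5, their ordinary completions are equivalent iff $\mathcal M$ halts. The same holds if ordered completion is optimised by omitting the order atoms between predicates that are not mutually recursive. So that optimisation destroys decidability.

Finally, none of the restrictions in Theorem 4.9 can simply be dropped.

**Theorem 5.8 (Limits of Decidability).** *Order equivalence and level equivalence are both undecidable for pairs that are Datalog programs with the same input predicates, except for any one of the following:*

1. *constraints,*
2. *one occurrence of negation,*
3. *a common choice rule $\{q\}$ for an atom that also has basic rules,*
4. *a common rule with one comparison $\ne$,*
5. *a common fact with arithmetic.*

*Proof.* For cases 1 to 3, let $\Pi$ be $\Pi_\infty$ for order equivalence and $\Pi_{fin}$ for level equivalence. We add the following rules to $\Pi$.

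| Case | First program | Second program |
|---|---|---|
| 1 | $\leftarrow q$ | $\leftarrow q$ and $\leftarrow p$ |
| 2 | none | $q\leftarrow p\land\mathit{not}\ q$ |
| 3 | $\{q\}$ | $\{q\}$ and $q\leftarrow p$ |

In each case, the models for the second program are those for the first that satisfy $p\to q$. Moreover, the first program and $\Pi$ have the same models in which $q$ is false. So equivalence holds iff all models for $\Pi$ satisfy $p\to q$, and Lemma 5.5 applies.

For case 4, let $\Pi_1$ have the input predicates $zero$ and $succ$. Take the transition rules of $Sim$, and in each of them exchange the head with the $c$-atom of the body. Add the error rules
$$g\leftarrow succ(X,Y)\land zero(Y),\qquad g\leftarrow succ(X,Z)\land succ(Y,Z)\land X\ne Y.$$
For level equivalence only, also add the fact $c_h(N,X,Y)$. Let
$$\Pi_2=\Pi_1\cup\{g\leftarrow zero(X)\land c_{s_0}(X,X,X)\}.$$

By Theorem 3.7, equivalence fails iff some $\Pi_2$-orderable set $U$ without $g$ contains atoms $zero(d)$ and $c_{s_0}(d,d,d)$ and satisfies no error body. For level equivalence, $U$ has to be finite.

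In such a set, $succ$-predecessors are unique, and terms satisfying $zero$ have none. So all walks to a given term have the same length, which we call its *height*. A term that has a height satisfies $zero$ iff this height is $0$. Moving forwards or backwards along $succ$ raises or lowers the height by one. Consequently, following supporting clauses from $c_{s_0}(d,d,d)$ traces the run of $\mathcal M$, with heights as counter values.

Without the fact for $c_h$, no $c_h$-atom has support, so the run is infinite. With this fact and a finite $U$, the descending chain ends, so the run halts. Conversely, an infinite or halting run, respectively, gives such a set. We write it over $zero(0)$ and the required atoms $succ(i,i+1)$, put the inputs first, and let later configurations precede earlier ones. Thus order equivalence fails iff $\mathcal M$ does not halt, and level equivalence fails iff it halts.

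For case 5, delete the error rules and replace the choice rules for $zero$ and $succ$ by the facts $zero(0)$ and $succ(|X|,|X|+1)$. No orderable set then satisfies an error body, and the same argument applies. ∎

## 5.4 Summary

For Datalog programs with the same input predicates, we have the following picture.

| Version | Equivalence | One direction |
|---|---|---|
| Order predicates | 2EXPTIME-complete | $\Sigma^0_1$-complete |
| Level mapping | 2EXPTIME-complete | $\Pi^0_1$-complete |

On these programs, a complete first-order prover with a background theory verifies exactly the order equivalent pairs, whichever version it is given. The procedure of Chapter 4 also terminates on the other pairs, and it recognises those that are only level equivalent.

# 6 Conclusion

We close by listing our contributions and then turn to related and future work.

## 6.1 Contributions

For separated pairs of positive programs, we characterised the equivalence of ordered completions as mutual simulation. For plain programs, the two versions of simulation are decided by the greatest and the least fixpoint of one operator. This gives a decidable equivalence for Datalog with no restriction on the form of recursion, although its two halves are undecidable.

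We determined its complexity and showed that each of five language extensions makes it undecidable. For arbitrary mini-gringo programs, we obtained a terminating sufficient test. We also showed that level mappings add no provable equivalences over a background theory.

## 6.2 Related Work

### 6.2.1 Ordered Completion

Ordered completion is due to Asuncion et al. [2012], who proved it correct on finite structures. The closest work is Heuer [2025]. From it we take both sentences, the verification scenario (1.3), and the observation that this scenario is incomplete. It does not characterise the equivalence or study its decidability.

Heuer proposes implementing the level mapping version. Theorem 5.4 shows that, to verify more equivalences, such an implementation needs further principles about levels, such as induction.

### 6.2.2 Equivalence of Datalog Programs

Equivalence of Datalog queries is undecidable [Shmueli, 1993]. Levy et al. [1993] study equivalence and satisfiability in the presence of negation and comparisons. There are two established ways to regain decidability.

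The first is to restrict the programs. Chaudhuri and Vardi [1992] show that containment of a Datalog program in a union of conjunctive queries is 2EXPTIME-complete. Later work allows restricted recursion, for example guarded recursion, in the containing program [Bárány et al., 2012; Bourhis et al., 2014]. Our patterns and our lower bound adapt the methods of Chaudhuri and Vardi, and finite simulation is close to their containment problem. What we add is the reduction of an equivalence between two unrestricted recursive programs to such a problem, and the treatment of derivations that are acyclic but not well-founded. The latter uses the positional principle of Grädel and Walukiewicz [2006], in the form of Lemma 4.2.

The second way is to strengthen the equivalence. Maher [1988] compares programs by their immediate consequence operators, with or without adding the argument set, on all sets of atoms. Condition (3.1) makes such a comparison only on sets that the program itself can produce. It can therefore use invariants such as "$t(z,y)$ implies $v(y)$".

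Uniform equivalence [Sagiv, 1987] is decidable for Datalog, and it coincides with strong equivalence on programs without negation or choice [Eiter et al., 2005]. Sagiv also uses dependencies to justify some deletions beyond uniform equivalence. Recently, Ivliev et al. [2026] characterised uniform containment by homomorphisms of proof trees.

Uniform equivalence is incomparable with both of our equivalences. Heuer's pair from Chapter 1 is uniformly equivalent but not level equivalent. With input $v$, the programs $\{p\leftarrow v,\ q\leftarrow p\}$ and $\{p\leftarrow v,\ q\leftarrow p\land v\}$ are order equivalent but not uniformly equivalent.

## 6.3 Future Work

The procedure has not been implemented. A practical version should generate types on demand instead of enumerating them.

Our lower bound uses non-linear rules and predicates of unbounded arity. We have not determined the complexity when either is restricted. Finally, Theorem 5.8 leaves room for restricted forms of negation, such as guarded negation of input predicates, for which an exact procedure might improve on the skeleton test.
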